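# A Decomposition Method with Variable Loads to Solve Symmetric Variational Inequalities. Study of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a symmetric coercive variational inequality on a convex set that is decomposed into smaller convex sets, under the hypotheses of González, Rofman and Reyero. Let $t\in(0,1)$ be the ratio of the separation constant of these sets to the bound on the lifting operators between them. Both constants are measured in the energy norm and are assumed known. We accelerate the decomposition by changing the right-hand side, or load, of the subproblems.

A first algorithm converges with the factor $r=1-\sqrt2\,t+O(t^2)$ per subproblem, uniformly over all continuous families of liftings. A second one attains $q=(1-t)/(1+t)$, with a constant that depends on the Lipschitz constant of the liftings and on the initial error bound. In the worst case, with no restriction on the dimension, no deterministic method based on these subproblems has a factor below $q$. No such method that keeps the load fixed has a factor below $1-t$.

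**Key-words:** variational inequalities, decomposition methods, acceleration, optimal rate, lower bounds.

## 1 Introduction

González, Rofman and Reyero [6] solve a symmetric variational inequality on a convex set of the form

$$K=\bigcup_{y\in K_I}\hat K(y).$$

Given $y$, their algorithm solves the inequality on $\hat K(y)$. It then uses a lifting operator $T_u$, attached to the solution $u$, to compute the gradient $B(y)$ of the reduced energy, and takes a projected gradient step in $K_I$. Their main result [6, Theorem 3] is that this iteration converges for small steps. The method was motivated by junction problems. A nonsymmetric version appears in [15].

Here we determine the best convergence factor that these subproblems allow. Let $\gamma$ be the separation constant of the sets $\hat K(y)$, let $\tau$ bound the liftings, and put $t=\gamma/\tau$. We will see that $B$ is $\gamma^2$-strongly monotone and $\tau^2$-Lipschitz. With these constants, the estimate in [6] gives the factor $\sqrt{1-t^4}$.

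Accelerated gradient methods [13] do better. For smooth strongly convex functions with these constants, the triple momentum method [17] has the factor $1-t$. Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [16] recently obtained the same factor in the presence of constraints. Drori and Taylor [4] proved that function values and gradients allow nothing better.

We pass this barrier by changing the load of the subproblems, while keeping their bilinear form and their convex sets.

| Result | Factor per subproblem | Subproblems per unit of $\ln(1/\varepsilon)$, as $t\to0$ |
|---|---|---|
| Estimate of [6] | $\sqrt{1-t^4}$ | $2/t^4$ |
| Lower bound, fixed load (Theorem 3) | $1-t$ | $1/t$ |
| Algorithm 1, uniform bound (Theorem 1) | $r$, where $1-r=t\sqrt{1+r^2}$ | $1/(\sqrt2\,t)$ |
| Algorithm 2, after a transient (Theorem 2) | $q=(1-t)/(1+t)$ | $1/(2t)$ |
| Lower bound, arbitrary loads (Theorem 3) | $q$ | $1/(2t)$ |

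These are worst-case comparisons for given $\gamma$ and $\tau$; a particular $B$ may be better conditioned. The lower bounds concern deterministic methods in unrestricted dimension.

The factor $q$ is that of the Chebyshev iteration for linear systems. Giselsson and Boyd [5] obtained it for Peaceman–Rachford splitting, where one term is smooth and strongly convex and both resolvents are computed exactly. If $T_u$ does not depend on $u$, the sets $\hat K(y)$ are translates of one another, and the problem is close to that setting and to the bilinear saddle-point problems of [1, 3].

Our subject is the general case of [6], where the sets change shape and the coupling is nonlinear. Primal-dual methods for nonlinear couplings are studied in [7, 10], but we know of no result that gives the factor $r$ or $q$ here. The key fact is that the multiplier of a subproblem is a Lipschitz function of its residual alone, with a constant that does not depend on how fast $T_u$ varies.

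Several tools are borrowed. Combining inequalities at consecutive iterates, as we do for Algorithm 1, follows [9, 17]. Algorithm 2 uses a prediction of extragradient type [8], a hypercircle inequality in the spirit of [14], and shrinking balls as in [2]. The first lower bound adapts the resisting oracle of [12] and the quadratic chain of [13]. The second is a reduction to [4].

Section 2 states the problem. Section 3 contains the decomposition, the two algorithms and the lower bounds. The properties of the multiplier are proved in the Appendix.

## 2 Variational problem

Let $V$ be a real Hilbert space and let $a(u,v)=(Au,v)$ be a symmetric, continuous and coercive bilinear form. We write $\|v\|_a=a(v,v)^{1/2}$. Given $f\in V$ and a nonempty closed convex set $K\subset V$, we look for $\bar u\in K$ such that

$$(A\bar u-f,\,v-\bar u)\ge0\qquad\forall v\in K.\tag{1}$$

This problem has exactly one solution [11]. It is the minimizer on $K$ of $J(v)=\frac12a(v,v)-(f,v)$.

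## 3 Solution by a decomposition method with variable loads

### 3.1 Decomposition of the convex set

Let $K_I$ be a closed convex subset of a real Hilbert space $X$. Suppose that $K=\bigcup_{y\in K_I}\hat K(y)$, where the sets $\hat K(y)$ are nonempty, closed and convex. We fix $0<\gamma<\tau$ and assume the following.

- **H1.** $\lambda\hat K(y)+(1-\lambda)\hat K(y')\subset\hat K(\lambda y+(1-\lambda)y')$ for $y,y'\in K_I$ and $0<\lambda<1$.
- **H2.** $\|v-v'\|_a\ge\gamma\|y-y'\|$ for $v\in\hat K(y)$ and $v'\in\hat K(y')$.
- **H3.** For each $v\in\hat K(y)$, a linear map $T_v:X\to V$ is given such that $\|T_vh\|_a\le\tau\|h\|$ for all $h$, and $v+T_v(y'-y)\in\hat K(y')$ for all $y'\in K_I$.
- **H4.** The map $v\mapsto T_v$ is continuous on $K$ in operator norm.

Operator norms are taken from $X$ to $(V,\|\cdot\|_a)$. Adjoints refer to the original inner products. In one statement we strengthen H4 to

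$$\|T_v-T_{v'}\|\le C\|v-v'\|_a\qquad\forall v,v'\in K.\tag{2}$$

**Remark 1** *The hypotheses of [6] imply H1–H4 and (2). The bound $\tau$ exists there because $K$ is bounded. We do not assume boundedness, nor the Hausdorff estimate of [6].*

*For an example with variable liftings, take $\hat K(y)=\{y\}\times\{\zeta\in\mathbb R^n:\psi_1(y)\le\zeta\le\psi_2(y)\}$, where $K_I$ is compact and the obstacles $\psi_1<\psi_2$ are affine and continuous. Let $T_v$ preserve the relative position of each coordinate between the obstacles. No constant lifting exists unless $\psi_2-\psi_1$ is constant.*

After a translation and a restriction of $X$, we may assume that the span of $K_I-K_I$ is dense in $X$. We denote by $\Pr$ the projection on $K_I$, and set

$$t=\frac\gamma\tau,\qquad \ell=\sqrt{\tau^2-\gamma^2},\qquad q=\frac{1-t}{1+t},\qquad r=\frac{1-t\sqrt{2-t^2}}{1-t^2}.$$

The number $r$ is the root in $(0,1)$ of $(1-r)^2=t^2(1+r^2)$. Hence

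$$q<r<1-t,\qquad (1-r)^2\ell^2=2r\gamma^2.\tag{3}$$

### 3.2 Preliminary definitions

By H2, each $v\in K$ belongs to $\hat K(y)$ for exactly one $y$, which we call $v_I$. By H1, the map $v\mapsto v_I$ is affine.

Let $\mathcal V$ be the closed affine hull of $K$, and let $W=\mathcal V-\mathcal V$. The span of $K-K$ equals $\mathbb R_+(K-K)$. So H2 allows us to extend $v\mapsto v_I$ to a continuous affine map on $\mathcal V$. Its linear part $e\mapsto e_I$ satisfies $\gamma\|e_I\|\le\|e\|_a$ on $W$. Consequently

$$[e,e']=a(e,e')-\gamma^2(e_I,e'_I),\qquad |e|=[e,e]^{1/2}$$

are a positive semidefinite form and a seminorm on $W$. If $e_I=0$, then $[e,e']=a(e,e')$ and $|e|=\|e\|_a$. By H3, linearity and density,

$$T_vh\in W,\qquad (T_vh)_I=h,\qquad |T_vh|\le\ell\|h\|\qquad\forall h\in X.\tag{4}$$

**Definition 1** *For $(u,w)\in K\times\mathcal V$ we put*

$$b(u,w)=T_u^*(Aw-f)-\gamma^2w_I .$$

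*The pair $(u,w)$ is **balanced** if $(Aw-f,v-u)\ge0$ for all $v\in\hat K(u_I)$. In that case $b(u,w)$ is its **multiplier**.*

For arbitrary pairs, (4) gives

$$(b(u,w)-b(u,w'),h)=[w-w',T_uh],\tag{5}$$

and therefore

$$\|b(u,w')-b(u',w')\|\le\|b(u,w)-b(u',w)\|+\|T_u-T_{u'}\|\,|w-w'|.\tag{6}$$

### 3.3 Coupled system of inequalities

For $y\in K_I$ and a load $g\in V$, the subproblem is

$$\mathbf{VI}(y,g):\qquad\text{find }u\in\hat K(y)\text{ such that }(Au-g,v-u)\ge0\quad\forall v\in\hat K(y).$$

We assume that subproblems are solved exactly. The method of [6] uses the solution $\bar u(y)$ of $\mathbf{VI}(y,f)$ and the operator $B(y)=T^*_{\bar u(y)}(A\bar u(y)-f)$.

**Remark 2** *Suppose that $w$ is tied to $u$ by a relation $w=su+z$, where $s>0$ and $z$ are known. Finding $u\in\hat K(y)$ such that $(u,w)$ is balanced is then the single subproblem $\mathbf{VI}(y,(f-Az)/s)$.*

The pair $(\bar u,\bar u)$ is balanced. Put $\bar y=\bar u_I$ and $\bar b=b(\bar u,\bar u)$. Testing (1) with $\bar u+T_{\bar u}(y-\bar y)$ gives

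$$(\bar b+\gamma^2\bar y,\;y-\bar y)\ge0\qquad\forall y\in K_I.\tag{7}$$

**Remark 3** *Propositions 4 and 5 of the Appendix give the following facts for balanced pairs $(u,w)$ and $(u',w')$:*

$$(Aw-f,\;v-u-T_u(v_I-u_I))\ge0\qquad\forall v\in K,\tag{8}$$

$$\|b(u,w)-b(u',w')\|\le\ell\,|w-w'|.\tag{9}$$

*Moreover, for each $y\in K_I$, the transported pair $(u+T_u(y-u_I),w)$ is balanced and has the same multiplier as $(u,w)$.*

**Lemma 1** *Let $\sigma(v)=(A\bar u-f,\,v-\bar u-T_{\bar u}(v_I-\bar y))$. Then $\sigma\ge0$ on $K$ and $\sigma(\bar u)=0$. If $(u,w)$ is balanced and $v\in K$, then*

$$(b(u,w)-\bar b,\;u_I-v_I)-[w-\bar u,\,u-v]\ge\sigma(u)-\sigma(v).\tag{10}$$

**Proof.** The sign of $\sigma$ is (8) for the pair $(\bar u,\bar u)$. On the left of (10), the terms containing $\gamma^2$ cancel. What remains is the left side of (8) plus $\sigma(u)-\sigma(v)$. □

### 3.4 Iterative solution with a uniform rate

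#### 3.4.1 Description of the algorithm

**Algorithm 1**

1. Choose $y_0\in K_I$. Set $u_0=w_0=\bar u(y_0)$ and $k=0$.
2. Compute $y_{k+1}=\Pr\big(ry_k-(1-r)\gamma^{-2}\,b(u_k,w_k)\big)$.
3. Find the balanced pair $(u_{k+1},w_{k+1})$ with $u_{k+1}\in\hat K(y_{k+1})$ and
$$(1+r^2)w_{k+1}-2r^2w_k=(1-r^2)u_{k+1}+r^2(1-r)(u_{k+1}-u_k).\tag{11}$$
4. Increase $k$ by one and return to step 2.

Relation (11) defines $w_{k+1}$ as an affine combination of points of $\mathcal V$, and the coefficient of $u_{k+1}$ is positive. By Remark 2, an iteration needs one subproblem, one application of $T_u^*$ and one projection, as in [6].

#### 3.4.2 Convergence of the algorithm

We introduce the errors

$$h_k=\gamma(y_k-\bar y),\qquad p_k=w_k-\bar u,\qquad c_k=\frac{1-r}{\gamma}\big(b(u_k,w_k)-\bar b\big),$$

the vectors

$$e_k=h_{k+1}-rh_k,\qquad m_{k+1}=-c_k-e_k,$$

and the nonnegative numbers

$$\alpha_k=(1-r)\sigma(u_k),\qquad\beta_k=(1-r)(\bar b+\gamma^2\bar y,\,y_k-\bar y).$$

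Finally, let

$$Q_k=\tfrac{r(1+r^2)}2\|h_k\|^2-(1+r^2)(c_k,h_k)-r(c_k,e_k)-\tfrac r2\|e_k\|^2,$$

$$E_k=|p_k|^2+Q_k+\alpha_k-r\beta_{k+1}.$$

By (3) and (9),

$$\|c_k\|^2\le2r|p_k|^2,\qquad\|c_k-c_{k-1}\|^2\le2r|p_k-p_{k-1}|^2.\tag{12}$$

For $k\ge1$, the inequality that characterizes the projection $y_k$ reads

$$(m_k,\gamma(y_k-y))\ge(1-r)(\bar b+\gamma^2\bar y,\,y_k-y)\qquad\forall y\in K_I.$$

Taking $y=\bar y$ and $y=y_{k+1}$, we obtain

$$(m_k,h_k)\ge\beta_k,\qquad(m_k,h_k-h_{k+1})\ge\beta_k-\beta_{k+1}.\tag{13}$$

**Proposition 1** *For $k\ge1$ we have $E_k\le r^2E_{k-1}$.*

**Proof.** For a real sequence, write $D\varphi_k=\varphi_k-r^2\varphi_{k-1}$. Lemma 1, with $v=\bar u$ and with $v=u_{k-1}$, gives

$$(c_k,h_k)\ge(1-r)[p_k,u_k-\bar u]+\alpha_k,\tag{14}$$

$$(c_k,h_k-h_{k-1})\ge(1-r)[p_k,u_k-u_{k-1}]+\alpha_k-\alpha_{k-1}.$$

Add these inequalities with the weights $1+r$ and $r^2$. By (11), the brackets add up to

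$$[p_k,(1+r^2)p_k-2r^2p_{k-1}]=D|p_k|^2+r^2|p_k-p_{k-1}|^2.$$

Since $\alpha_k\ge0$, it follows that

$$S_1:=(c_k,(1+r^2)h_k+re_{k-1})\ge D|p_k|^2+D\alpha_k+r^2|p_k-p_{k-1}|^2.\tag{15}$$

Next, add the inequalities (13) with the weights $r(r+r^2)$ and $r$. Since $\beta_k\ge0$,

$$S_2:=r(m_k,(1+r^2)h_k-e_k)\ge-r(\beta_{k+1}-r^2\beta_k).\tag{16}$$

We now bound $S_1+S_2$ from above. Substituting $m_k=-c_{k-1}-e_{k-1}$ and $h_k=rh_{k-1}+e_{k-1}$, we get

$$\begin{aligned}S_1+S_2={}&(1+r^2)D(c_k,h_k)\\&+r\big\{(c_k,e_{k-1})+(c_{k-1},e_k)-(1+r^2)(c_{k-1},e_{k-1})\big\}\\&+r\big\{(e_{k-1},e_k)-(1+r^2)(e_{k-1},h_k)\big\}.\end{aligned}$$

Put $\delta c=c_k-c_{k-1}$ and $\delta e=e_k-e_{k-1}$. The first brace equals $D(c_k,e_k)-(\delta c,\delta e)$. As $2(e_{k-1},h_k)=D\|h_k\|^2+\|e_{k-1}\|^2$, the second equals

$$\tfrac12\big(D\|e_k\|^2-\|\delta e\|^2-(1+r^2)D\|h_k\|^2\big).$$

Therefore, using (12) in the last step,

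$$\begin{aligned}S_1+S_2&=-DQ_k-r(\delta c,\delta e)-\tfrac r2\|\delta e\|^2\\&\le-DQ_k+\tfrac r2\|\delta c\|^2\le-DQ_k+r^2|p_k-p_{k-1}|^2.\end{aligned}$$

Comparison with (15) and (16) gives $DE_k\le0$. □

**Theorem 1** *Assume H1–H4. After $N\ge1$ subproblems, Algorithm 1 produces $y_N\in K_I$ such that*

$$\|y_N-\bar y\|\le\frac{\sqrt2}{\gamma}\,r^N\|u_0-\bar u\|_a\le\frac{\sqrt2}{t}\,r^N\|y_0-\bar y\|.$$

*Moreover, $\|\bar u(y_N)-\bar u\|_a\le\tau\|y_N-\bar y\|$.*

**Proof.** We have $c_k+e_k=-m_{k+1}$ and $rh_k-c_k=h_{k+1}+m_{k+1}$. Thus

$$\begin{aligned}Q_k&=\tfrac{r(1+r^2)}2\|h_k\|^2-(1+r^2)(c_k,h_k)+\tfrac r2\|c_k\|^2-\tfrac r2\|m_{k+1}\|^2\\&=\tfrac{1+r^2}{2r}\|h_{k+1}+m_{k+1}\|^2-\tfrac1{2r}\|c_k\|^2-\tfrac r2\|m_{k+1}\|^2.\end{aligned}$$

The second expression, together with (12) and $(m_{k+1},h_{k+1})\ge\beta_{k+1}\ge0$, gives

$$E_k\ge\tfrac{1+r^2}{2r}\|h_{k+1}\|^2.$$

Inequality (14) also holds for $k=0$, where it reads $(c_0,h_0)\ge(1-r)|p_0|^2+\alpha_0$. The first expression for $Q_0$ and (12) then give

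$$E_0\le r(1+r^2)\big(|p_0|^2+\tfrac12\|h_0\|^2\big)\le r(1+r^2)\|u_0-\bar u\|_a^2.$$

By Proposition 1, $\|h_N\|^2\le2r^{2N}\|u_0-\bar u\|_a^2$. The other two inequalities follow from Corollary 1 of the Appendix. □

### 3.5 Iterative solution with the optimal rate

#### 3.5.1 Description of the algorithm

On $W\times X$ we use the semidefinite form

$$\langle(e,h),(e',h')\rangle=[e,e']+\gamma^2(h,h'),$$

and we denote its seminorm by $\|\cdot\|_*$. Let $\bar Z=(\bar u,\bar y)$. The algorithm keeps a point $\tilde u\in K$, a centre $Z=(z,x)\in\mathcal V\times X$ and a radius $R$. We will prove that they satisfy

$$\|Z-\bar Z\|_*\le R.\tag{17}$$

Put

$$\Gamma(u,w,x)=\Pr\big((1-t)x-t\gamma^{-2}b(u,w)\big).$$

By (7), $\Gamma(\bar u,\bar u,\bar y)=\bar y$.

**Definition 2** *A **sweep** from $Z$ at $y\in K_I$ finds the balanced pair $(u,w)$ with $u\in\hat K(y)$ and $w=z+t(u-z)$. It then computes*

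$$y'=\Gamma(u,w,x),\qquad d=y'-y,\qquad v=u+T_ud,\qquad\eta=x+(y'-x)/t,$$

*and the midpoint $M$ of $U=(v,y')$ and $U'=(w,\eta)$.*

A sweep costs one subproblem.

**Algorithm 2**

1. Choose $\tilde u\in K$ and $R>0$ with $R\ge\|\tilde u-\bar u\|_a$. Set $Z=(\tilde u,\tilde u_I)$.
2. Make a sweep from $Z$ at $y=\Gamma(\tilde u,z,x)$. Compute
$$\xi=b(u,z)-b(\tilde u,z),\qquad\hat R^2=q^2R^2+q(1-q^2)\,|(\xi,d)|.$$
3. If $\hat R^2\le qR^2$ and $\gamma\|y-x\|\le3R$, accept the sweep: replace $(\tilde u,Z,R)$ by $(u,\;q^2Z+(1-q^2)M,\;\hat R)$.
4. Otherwise, make a new sweep from $Z$ at $y=\Pr(x)$. Using its results, replace $(\tilde u,Z,R)$ by $(u,\;qZ+(1-q)M,\;\sqrt q\,R)$.
5. Return to step 2.

We write $(\tilde u_k,Z_k,R_k)$, with $Z_k=(z_k,x_k)$, for the state at the start of iteration $k\ge0$. By construction,

$$qR_k\le R_{k+1}\le\sqrt q\,R_k.\tag{18}$$

**Remark 4** *The algorithm does not use the constant $C$ of (2). An initial radius can be computed with one subproblem. Indeed, for $\tilde u=\bar u(y_0)$, (1) and (8) give $\|\tilde u-\bar u\|_a^2\le(B(y_0),y_0-\bar y)$. By H2, any positive $R\ge\|B(y_0)\|/\gamma$ is admissible.*

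#### 3.5.2 Convergence of the algorithm

**Lemma 2** *Every sweep satisfies $\|M-\bar Z\|_*\le\frac12\|U-U'\|_*$.*

**Proof.** The pair $(v,w)$ is balanced and has the multiplier $b=b(u,w)$. By Lemma 1,

$$[w-\bar u,v-\bar u]\le(b-\bar b,y'-\bar y).$$

The projection defining $y'$ gives $(\gamma^2\eta+b,y'-\bar y)\le0$. Together with (7), this yields

$$\gamma^2(\eta-\bar y,y'-\bar y)\le-(b-\bar b,y'-\bar y).$$

Adding, we obtain $\langle U-\bar Z,U'-\bar Z\rangle\le0$, which is the assertion. □

**Proposition 2** *Inequality (17) holds at every iteration.*

**Proof.** It holds initially, since $\|Z_0-\bar Z\|_*=\|\tilde u_0-\bar u\|_a$. Assume it for $Z$, and let $Z^+=\theta Z+(1-\theta)M$ with $0<\theta<1$. We use the identities

$$\|Z^+-\bar Z\|_*^2=\theta\|Z-\bar Z\|_*^2+(1-\theta)\|M-\bar Z\|_*^2-\theta(1-\theta)\|M-Z\|_*^2,$$

$$\|M-Z\|_*^2=\tfrac14\|U-U'\|_*^2+\langle U-Z,U'-Z\rangle.$$

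With Lemma 2, they give

$$\|Z^+-\bar Z\|_*^2\le\theta R^2+\tfrac{1-\theta}4F_\theta,\tag{19}$$

where

$$F_\theta=(1-\theta)\|U-U'\|_*^2-4\theta\langle U-Z,U'-Z\rangle.$$

Put $e=u-z$, $m=T_ud$ and $s=\tau\|y'-x\|$. Then

$$\langle U-Z,U'-Z\rangle=t\big(|e|^2+[e,m]+s^2\big),$$

$$\|U-U'\|_*^2=(1-t)^2(|e|^2+s^2)+2(1-t)[e,m]+|m|^2.$$

Consequently

$$F_q=(1-q)\big\{|m|^2-(1-t^2)(|e|^2+s^2)\big\},$$

$$F_{q^2}=(1-q^2)\big\{|m|^2+(1-t^2)[e,m]\big\}.$$

By (4), $|m|^2\le(1-t^2)\tau^2\|d\|^2$.

In step 4 we have $y=\Pr(x)$ and $y'\in K_I$, so $\|d\|\le\|y'-x\|$. Hence $F_q\le0$, and (19) gives the radius $\sqrt q\,R$.

In step 2, both $y$ and $y'$ are values of $\Gamma$. The projection is firmly nonexpansive, so by (5)

$$\|d\|^2\le-\frac t{\gamma^2}\big(b(u,w)-b(\tilde u,z),d\big)=-\frac t{\gamma^2}\big(t[e,m]+(\xi,d)\big).$$

Thus $[e,m]\le-\tau^2\|d\|^2-(\xi,d)/t$, and

$$\frac{1-q^2}4F_{q^2}\le\frac{(1-q^2)^2(1-t^2)}{4t}|(\xi,d)|=q(1-q^2)|(\xi,d)|.$$

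Now (19) gives the radius $\hat R$. □

It remains to show that $\xi$ becomes small compared with $R$. We use the modulus

$$\omega(s)=\sup\{\|T_v-T_{\bar u}\|:\ v\in K,\ \|v-\bar u\|_a\le s\},$$

which tends to $0$ with $s$ by H4.

**Lemma 3** *Assume (17), and consider a sweep at a point $y$ with $\gamma\|y-\bar y\|\le4R$. Then*

$$|w-\bar u|\le5R,\qquad\|u-\bar u\|_a\le9R/t.$$

*Moreover, for every $z'\in\mathcal V$ with $|z'-\bar u|\le R$,*

$$\|b(u,z')-b(\bar u,z')\|\le16R\,\omega(10R/t).$$

**Proof.** Let $u'=u+T_u(\bar y-y)$ and $c=u'-\bar u$. The pairs $(u',w)$ and $(\bar u,\bar u)$ are balanced, and $c_I=0$. Adding their defining inequalities gives $[w-\bar u,c]\le0$. Since

$$w-\bar u-tc=(1-t)(z-\bar u)+tT_u(y-\bar y),$$

we obtain $|w-\bar u|^2+t^2\|c\|_a^2\le(5R)^2$. The first two bounds follow.

We have $b(u,w)=b(u',w)$. So part 2 of Proposition 5 gives

$$\|b(u,w)-b(\bar u,w)\|\le10R\,\omega(10R/t).$$

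We conclude with (6), since $|w-z'|\le6R$ and $\|T_u-T_{\bar u}\|\le\omega(10R/t)$. □

**Proposition 3** *Let $k\ge1$ and*

$$\delta_k=\frac{896}{q^2\tau}\;\omega\Big(\frac{10R_k}{qt}\Big).$$

*If $\delta_k\le2t$, then the first sweep of iteration $k$ is accepted and $R_{k+1}\le q\sqrt{1+\delta_k}\,R_k$.*

**Proof.** We drop the index $k$ and put $\epsilon=q\delta/56\le\frac12$. The sweep retained at iteration $k-1$, whether in step 3 or in step 4, satisfies the hypothesis of Lemma 3 with the radius $R_{k-1}$. Since $|z-\bar u|\le R\le R_{k-1}\le R/q$, that lemma gives

$$\|b(\tilde u,z)-b(\bar u,z)\|\le\tau\epsilon R.$$

Compare $y=\Gamma(\tilde u,z,x)$ with $\bar y=\Gamma(\bar u,\bar u,\bar y)$. By (4) and (5),

$$\gamma\|y-\bar y\|\le\gamma\|x-\bar y\|+|z-\bar u|+\epsilon R.$$

By (17), it follows that $\gamma\|y-x\|\le(\sqrt5+\frac12)R\le3R$.

Lemma 3 therefore applies to the present sweep as well, and $\|\xi\|\le2\tau\epsilon R$. Furthermore,

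$$\gamma\|d\|\le\tau^{-1}\|b(u,w)-b(\tilde u,z)\|\le|w-z|+2\epsilon R\le7R.$$

Using $1-q^2\le4t$, we get

$$\hat R^2\le q^2R^2+56q\epsilon R^2=q^2(1+\delta)R^2.$$

This is at most $qR^2$, because $q(1+2t)\le1$. □

**Theorem 2** *Assume H1–H4. Let $N_k$ be the number of subproblems solved in the first $k$ iterations of Algorithm 2.*

1. *For every $k\ge1$ we have $N_k\le2k$, $R_k\le q^{k/2}R_0$, and*
$$\|x_k-\bar y\|\le\frac{R_k}\gamma,\qquad\|\tilde u_k-\bar u\|_a\le\frac{9R_k}{qt}.$$
2. *All but finitely many iterations solve a single subproblem, and $R_{k+1}/R_k\to q$.*
3. *If (2) holds, as it does under the hypotheses of [6], then for every $k$*
$$R_k\le8\max(1,\kappa R_0)^3\,q^{N_k-2}R_0,\qquad\text{where }\ \kappa=\frac{4480\,C\tau}{q^4\gamma^2}.$$

**Proof.** Part 1 follows from (18), Proposition 2 and Lemma 3. Since $R_k\to0$, H4 gives $\delta_k\to0$. Part 2 then follows from Proposition 3 and (18).

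For part 3, (2) and (18) give $\delta_k\le2t\kappa R_{k+1}$. We follow the quantity $R_kq^{-N_k}$. Any iteration multiplies it by at most $q^{-3/2}$.

Let $n$ be the number of indices $k\ge1$ with $\kappa R_{k+1}>1$. These indices are $1,\dots,n$, and (18) gives $q^{-n/2}\le\max(1,\kappa R_0)$. So the iterations $0,\dots,n$ contribute at most the factor $q^{-3/2}\max(1,\kappa R_0)^3$.

By Proposition 3, an iteration $k>n$ contributes at most $\exp(t\kappa R_{k+1})$. By (18), the product of these factors is at most $\exp\big(t/(1-\sqrt q)\big)$. This is less than $8$, because $1-\sqrt q\ge(1-q)/2\ge t/2$. □

### 3.6 Lower bounds

**Definition 3** *A **deterministic decomposition method** receives $V$, $X$, $a$, $f$, $K_I$, $\gamma$, $\tau$ and $y_0\in K_I$. It learns about the sets $\hat K(y)$ by choosing pairs $(y,g)$. For each pair it receives the solution $u$ of $\mathbf{VI}(y,g)$ and the whole operator $T_u$. All other computations are free. Its estimate of $\bar y$ after $N$ subproblems is denoted by $\hat y_N$. The method has **fixed load** if it always chooses $g=f$.*

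The fixed-load methods include the algorithm of [6]. They also include every deterministic method that uses only the values $J(\bar u(y))$ and the gradients $B(y)$ at points of $K_I$.

We use the following result of Drori and Taylor [4, Corollary 3]. Let $0<\mu<L$, and consider the $\mu$-strongly convex functions on $\mathbb R^{2n+1}$ that have an $L$-Lipschitz gradient and a minimizer in the unit ball. For any deterministic method that makes $n$ evaluations of the function and its gradient, the worst-case distance from its output to the minimizer is at least

$$(\mu/L)^{1/4}\big(1-\sqrt{\mu/L}\big)^n.\tag{20}$$

**Theorem 3** *Fix $0<\gamma<\tau$ and a deterministic decomposition method. Consider the problems with bounded $K$ and $K_I$ that satisfy H1–H4 and (2), started from $y_0=0$.*

1. *There is such a problem, in infinite dimension, for which*
$$\|\hat y_N-\bar y\|\ge q^N\|y_0-\bar y\|>0\qquad\forall N\ge0.$$
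2. *Suppose that the method has fixed load. For each $N$, the supremum of $\|\hat y_N-\bar y\|$ over such problems with $X=\mathbb R^{2N+3}$ and $\|y_0-\bar y\|\le1$ is at least $\sqrt t\,(1-t)^{N+1}$.*

**Proof.**

*Part 1.* Let $X$ and $X'$ be infinite-dimensional Hilbert spaces, $H=X\oplus X'$ and $V=X\times H$. Let $a$ be the inner product of $V$, and put $Th=(\gamma h,\ell h)$. Fix a unit vector $e'_0\in X'$ and take $f=(0,-(1+1/t)e'_0)$.

We will choose orthonormal families $(e_j)_{j\ge1}$ in $X$ and $(e'_j)_{j\ge0}$ in $X'$. Put $g_0^-=e'_0$, and $g_j^\pm=(e_j\pm e'_j)/\sqrt2$ for $j\ge1$. Let $S$ be the closed span of the orthogonal vectors $g_j^-+g_{j+1}^+$, $j\ge0$. Define

$$c=-\frac1t\sum_{j\ge0}q^j(g_j^-+g_{j+1}^+),\qquad p=\sum_{j\ge0}q^j(g_j^--g_{j+1}^+),$$

$$y^*=\frac{\ell(1-q)}{\sqrt2\,\gamma^2}\sum_{j\ge1}q^{j-1}e_j.$$

The norms of these vectors do not depend on the families. We can therefore fix in advance closed balls $K_I\subset X$ and $\mathcal B\subset H$, centred at $0$, that contain $y^*$ and $c$ respectively. The sets

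$$\hat K(y)=Ty+\{0\}\times(S\cap\mathcal B)$$

satisfy H1–H4 and (2) with $T_v=T$. Their union is convex and weakly compact.

We have $c\in S$ and $p\perp S$. Let $P_X$ be the orthogonal projection of $H$ on $X$. Comparing coordinates and using $1-q=t(1+q)$, we find

$$Ty^*+(0,c)-f=(\gamma y^*,p),\qquad\gamma^2y^*+\ell P_Xp=0.$$

This residual is orthogonal to the range of $T$ and to $\{0\}\times S$. Hence $\bar u=Ty^*+(0,c)$ and $\bar y=y^*$.

We now choose the families. Let $(y,(g',g''))$ be the $k$-th query, and put $\zeta_k=g''-\ell y$. The correct answer is $Ty+(0,\zeta)$, where $\zeta$ is obtained by projecting $\zeta_k$ on $S$ and then radially on $\mathcal B$.

When this query is made, choose $e_k$ and $e'_k$ orthogonal to the vectors already chosen, to $\zeta_1,\dots,\zeta_k$, and to $\hat y_0,\dots,\hat y_{k-1}$. This rule makes $\zeta_k$ orthogonal to $g_j^-+g_{j+1}^+$ for all $j\ge k$. So the answer depends only on the vectors chosen so far, and the construction is consistent.

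Finally, $\hat y_N$ is orthogonal to every $e_j$ with $j>N$. Therefore $\|\hat y_N-\bar y\|\ge q^N\|\bar y\|$.

*Part 2.* Take $\gamma^2<\mu<L<\tau^2$, and let $\phi$ belong to the class in (20) with $n=N+1$. One evaluation allows us to normalize $\phi(0)=0$. Put

$$\phi_0=\phi-\tfrac{\gamma^2}2\|\cdot\|^2,\qquad\psi=\big(\phi_0^*-\tfrac1{2\ell^2}\|\cdot\|^2\big)^*,$$

where the star denotes the convex conjugate. Since $0<\mu-\gamma^2<L-\gamma^2<\ell^2$, the function $\psi$ is strongly convex and has a Lipschitz gradient, with constants independent of $\phi$. Also,

$$\phi_0(y)=\min_z\Big(\psi(z)+\tfrac{\ell^2}2\|y-z\|^2\Big).$$

The minimum is attained at $z(y)=y-\nabla\phi_0(y)/\ell^2$, where

$$\psi(z(y))=\phi_0(y)-\frac{\|\nabla\phi_0(y)\|^2}{2\ell^2},\qquad\nabla\psi(z(y))=\nabla\phi_0(y).\tag{21}$$

Let $K_I$ be the closed unit ball. Since $\|\nabla\phi_0(0)\|\le L$, the points $z(y)$ with $y\in K_I$ lie in a closed ball $\mathcal B$ independent of $\phi$. By (21) at $y=0$, both $\psi$ and $\nabla\psi$ are bounded on $\mathcal B$ independently of $\phi$.

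For a large constant $\Lambda$, independent of $\phi$, the function $\chi=\sqrt{2(\psi+\Lambda)}$ is therefore convex on $\mathcal B$. Indeed, along any segment its derivative is Lipschitz, and $\chi''=(\psi''\chi^2-\psi'^2)/\chi^3\ge0$ almost everywhere. Let $\Lambda'$ be a bound for $\chi$ on $\mathcal B$, also independent of $\phi$.

Take $V=X\times X\times\mathbb R$, with its inner product as $a$, and $f=0$. Define

$$\hat K(y)=\{(\gamma y,\ \ell(y-z),\ s):\ z\in\mathcal B,\ \chi(z)\le s\le\Lambda'\}.$$

All the hypotheses hold with $T_vh=(\gamma h,\ell h,0)$. We have

$$\bar u(y)=\big(\gamma y,\ \ell(y-z(y)),\ \chi(z(y))\big),\qquad J(\bar u(y))=\phi(y)+\Lambda.$$

Thus $\bar y$ is the minimizer of $\phi$. By (21), $\bar u(y)$ can be computed from $\phi(y)$ and $\nabla\phi(y)$.

The decomposition method therefore yields a method for minimizing $\phi$ with $N+1$ evaluations. We apply (20), and let $\mu\downarrow\gamma^2$ and $L\uparrow\tau^2$. □

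**Remark 5** *By Theorems 2 and 3, $q$ is the optimal worst-case asymptotic factor of deterministic decomposition methods under the hypotheses of [6]. Theorem 1 passes the fixed-load barrier with a bound that does not depend on how $T_v$ varies. We leave open whether $r$ is the best factor for bounds of that uniform kind.*

## Appendix

### Properties of the multiplier

#### Transport of balanced pairs

**Proposition 4** *A balanced pair $(u,w)$ satisfies (8). For every $y\in K_I$, the pair $(u+T_u(y-u_I),w)$ is balanced and has the multiplier $b(u,w)$.*

**Proof.** Let $v\in K$, $h=v_I-u_I$ and $v_\epsilon=u+\epsilon(v-u)$, with $0<\epsilon<1$. By H1, $v_\epsilon\in\hat K(u_I+\epsilon h)$. By H3, $v_\epsilon-\epsilon T_{v_\epsilon}h\in\hat K(u_I)$. Since the pair is balanced,

$$(Aw-f,\;v-u-T_{v_\epsilon}h)\ge0.$$

Letting $\epsilon\to0$ and using H4, we obtain (8).

By (8), the point $u+T_u(y-u_I)$ minimizes $(Aw-f,\cdot)$ on $\hat K(y)$. So the transported pair is balanced, and

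$$\min_{v\in\hat K(y)}(Aw-f,v)=(Aw-f,u)+\big(T_u^*(Aw-f),\,y-u_I\big)\qquad\forall y\in K_I.$$

The left side does not involve $u$, and the span of $K_I-K_I$ is dense. Hence all balanced pairs with the same $w$ have the same multiplier. □

#### Lipschitz continuity and linearization

**Proposition 5** *Let $(u_0,w_0)$ and $(u_1,w_1)$ be balanced pairs.*

1. *We have $\|b(u_1,w_1)-b(u_0,w_0)\|\le\ell\,|w_1-w_0|$.*
2. *If $u_0=w_0=\bar u$ and $u_1\in\hat K(\bar y)$, then*
$$\|b(u_1,w_1)-b(\bar u,w_1)\|\le2\,\omega\big(2\|u_1-\bar u\|_a\big)\,|w_1-\bar u|.$$

**Proof.** By Proposition 4, we may assume that $u_0$ and $u_1$ belong to the same set $\hat K(y)$.

*An estimate for two pairs.* Let $(u,w)$ and $(u',w')$ be balanced, with $u,u'\in\hat K(y)$ and multipliers $b,b'$. Let $h\in K_I-y$. Apply (8) to $(u',w')$ with $v=u+T_uh$, and then use that $(u,w)$ is balanced:

$$(Aw'-f,(T_{u'}-T_u)h)\le(Aw'-f,u-u')\le[w'-w,u-u'].$$

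By (5), the left side equals $(b'-b,h)-[w'-w,T_uh]$. Exchanging the two pairs gives an estimate in the other direction, with $T_{u'}$ in place of $T_u$. Together they yield

$$\big|(b'-b,h)-[w'-w,T_uh]\big|\le|w'-w|\,\big(\|u'-u\|_a+\|T_{u'}-T_u\|\,\|h\|\big).\tag{22}$$

*A path of balanced pairs.* Fix $s>0$. For $0\le\lambda\le1$, Remark 2 gives a unique balanced pair $(u_\lambda,w_\lambda)$ with $u_\lambda\in\hat K(y)$ and

$$w_\lambda-su_\lambda=(1-\lambda)(w_0-su_0)+\lambda(w_1-su_1).$$

At $\lambda=0$ and $\lambda=1$ these are the given pairs. Adding the defining inequalities of two such pairs gives $[w_{\lambda'}-w_\lambda,u_{\lambda'}-u_\lambda]\le0$. Hence

$$|w_{\lambda'}-w_\lambda|^2+s^2\|u_{\lambda'}-u_\lambda\|_a^2\le(\lambda'-\lambda)^2\,\Theta^2,\tag{23}$$

where $\Theta=|w_1-w_0|+s\|u_1-u_0\|_a$.

By H4, the map $\lambda\mapsto T_{u_\lambda}$ is uniformly continuous. Summing (22) along a uniform partition of $[0,1]$, we obtain

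$$\big(b(u_1,w_1)-b(u_0,w_0),h\big)=\lim_{n\to\infty}\sum_{j=0}^{n-1}\big[w_{(j+1)/n}-w_{j/n},\;T_{u_{j/n}}h\big].\tag{24}$$

By linearity, (24) holds for every $h$ in the span of $K_I-y$, which is dense in $X$.

*Conclusion.* By (4) and (23), the sums in (24) are bounded by $\ell\,\Theta\|h\|$. Letting $s\to0$ proves part 1.

For part 2, subtract $[w_1-w_0,T_{\bar u}h]$ from both sides of (24). By (5) and (23),

$$\|b(u_1,w_1)-b(\bar u,w_1)\|\le\Theta\,\omega(\Theta/s).$$

If $|w_1-\bar u|$ and $\|u_1-\bar u\|_a$ are both positive, we take $s=|w_1-\bar u|/\|u_1-\bar u\|_a$. If $u_1=\bar u$, there is nothing to prove. If $|w_1-\bar u|=0$, the claim follows from part 1 and (5). □

### Properties of the reduced problem

**Corollary 1** *The map $y\mapsto\bar u(y)$ is $\tau$-Lipschitz in the energy norm. The operator $B$ is $\gamma^2$-strongly monotone and $\tau^2$-Lipschitz.*

**Proof.** Let $e=\bar u(y)-\bar u(y')$. The pair $(\bar u(y),\bar u(y))$ is balanced, and its multiplier is $B(y)-\gamma^2y$. By Proposition 5 and the Cauchy–Schwarz inequality,

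$$\|B(y)-B(y')\|\le\ell|e|+\gamma^2\|y-y'\|\le\tau\|e\|_a.$$

Applying (8) at $y$ and at $y'$ and adding, we get

$$\|e\|_a^2\le(B(y)-B(y'),y-y').$$

These two inequalities and H2 give the three assertions. □
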